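# Component-Level Causal Abstraction for Arbitrary Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorenz and Tull showed that a constructive causal abstraction can be specified one mechanism at a time, as a natural transformation, when its partition of the low-level variables is well-behaved. We remove this hypothesis. To any partition, and any choice of which low-level mechanisms may be random, we associate sets of high-level variables called *knots*. In every Markov category, an alignment is a constructive abstraction if and only if it satisfies one equation for each knot. Every constructive abstraction is therefore component-level over a signature built from its knots, and well-behaved partitions are a special case in which all knots are single variables. We also prove an exact converse. Once necessarily vacuous high-level edges are deleted, a family of Do-queries suffices to verify abstraction if and only if it isolates every knot. With $n$ high-level variables, the same graph and partition can require $n$ queries or all $2^n-1$, depending on where the noise is placed.

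## 1 Introduction

To claim that one causal model abstracts another is to make many claims at once. In a *constructive abstraction* [BH19], each high-level variable $X$ stands for a cluster $\pi(X)$ of low-level variables, and a map $\tau$ translates values. The two models must then agree under interventions on every set of high-level variables. Since a causal model has only one mechanism per variable, one would hope to derive these exponentially many conditions from local ones.

Lorenz and Tull [LT26, Theorem 51] do so for what they call *structurally well-behaved* partitions. For these, constructive abstraction is equivalent to naturality of $\tau$ at each high-level mechanism. They also show that these are exactly the partitions for which the abstraction comes from a functor on mechanisms.

Their conditions exclude many partitions. All low-level influence between clusters must follow the high-level DAG, even when it concerns only details which $\tau$ forgets. In particular, two clusters can never influence each other.

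**What can go wrong.** Let a fair bit be copied along a chain $x\to w\to x'$. Take $\pi(X)=\{x,x'\}$ with $\tau_X=x+x'$ mod 2, and $\pi(W)=\{w\}$ with $\tau_W$ constant. When $w$ is set by intervention, $\tau_X$ is a fair coin. So the high-level model in which $X$ is a fair coin passes every test in which all variables but one are set. Without intervention, however, $\tau_X=0$, because the noise of $X$ has left its cluster and come back.

We show that such returns of noise are the only obstruction, and that each of them can actually cause a failure. Calling a single variable, or the set of clusters visited by such a return, a *knot*, we find:

> An abstraction holds exactly when it holds at every knot.

Our results are as follows.

- *Arbitrary partitions*: We characterise all constructive abstractions by their knot equations, and equivalently as component-level abstractions (Theorem 12). This holds in any Markov category.
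- *Arbitrary noise*: Any set of low-level mechanisms may be declared deterministic. The Markov and Cartesian structure types of [LT26] are the two extremes, and we recover the characterisation given there for both (Proposition 13).
- *An exact converse*: We determine which families of Do-queries suffice to verify an abstraction (Theorem 16). For some partitions none of the $2^n-1$ defining conditions can be dropped (Example 19).
- *Stability*: For finite models, errors at the knots control the errors of all Do-queries, up to a polynomial factor independent of the sizes of the state spaces (Corollary 14).

**Related work.** The closest result is [LT26, Theorem 51], whose framework we use. Englberger and Dhami [ED25] independently described abstractions as natural transformations at the level of mechanisms. Schooltink and Zennaro [SZ24] relate abstractions with bijective value maps to acyclic cluster graphs, and [Y+25] studies identification in cyclic cluster graphs. Fan and Zhang [FZ26] characterise when a value map splits over disjoint clusters, which we take as given. Zennaro, Turrini and Damoulas [ZTD23] propose evaluating abstractions on reduced 'assessment sets' of queries. Theorem 16 says which such sets still detect every failure.

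Several ingredients have precedents. When every mechanism may be random, reducing to knots amounts to combining the c-component factorisation [TP02] with the collapsing of strongly connected components, as in [FM17]. Our notion of isolation generalises the covering condition which Acharya et al. [ABDK18] use to compare two models on the same graph. Our counterexamples use parities of bits, as in [SP06]. For deterministic models in sets, the sufficiency of $n$ equations is an elementary fixed-point argument. The new content lies in the treatment of all partitions and all mixtures of random and deterministic mechanisms, and in the matching converse.

### 1.1 Overview

Sections 2 and 3 fix the setting and Section 4 defines knots. Section 5 gives the characterisation and Section 6 its converse. The longer proofs are in Appendix A.

The main idea is to allow diagrams which use the same cluster many times. Recomputing the clusters one by one, repeatedly, settles every value that does not depend on noise. One knot can then be run and its contribution fixed, and the process repeats on the remaining variables. The order in which knots are removed need not agree with the high-level DAG. We deal with this by finding further identities between low-level diagrams, which pass through $\tau$ and force the high-level model to respect the same order.

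## 2 Categories and string diagrams

We work in a Markov category $\mathbf C$ [Fri20]. This is a symmetric monoidal category with terminal unit and compatible commutative copy maps. A morphism is *deterministic* if it commutes with copying. The main example is the category $\mathbf{FStoch}$ of finite sets and stochastic matrices.

An *open DAG* is a finite DAG in which some parentless vertices are marked as *inputs*. A *causal model* over it assigns an object to each vertex and a *mechanism* $c_v\colon\mathrm{Pa}(v)\to v$ to each non-input vertex. All paths below are directed and may have length zero.

**Definition 1 (Structure type).** A *structure type* on an open DAG is a set $N$ of non-input vertices, called *noisy*. A model *has type $N$* if its mechanisms outside $N$ are deterministic. We write $\mathbf S_N$ for the free Markov category on the boxes $c_v$, subject to these determinism equations.

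An equation in $\mathbf S_N$ holds in every model of type $N$. The Markov type of [LT26] takes all non-inputs to be noisy, and the Cartesian type takes $N=\emptyset$.

By [FL23], morphisms of a free Markov category are acyclic diagrams, taken up to deletion of boxes with no path to an output. Each wire is produced once, by an input or a box, and may be read any number of times.

To compare diagrams we use the standard reading of them as term graphs [CG99]. Give the noisy boxes distinct labels, and assign a *term* to each wire as follows. The input wires receive distinct symbols. If a box $c_v$ reads wires with terms $t_1,\dots,t_k$, its output receives $c_v(t_1,\dots,t_k)$, with the label of the box attached when $v\in N$.

**Lemma 2.** *Two diagrams with the same inputs and outputs are equal in $\mathbf S_N$ iff their lists of output terms agree, up to a bijective renaming of the labels occurring in them.*

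*Proof.* Output terms are compatible with $\circ$ and $\otimes$ and are preserved by the defining equations, which gives one direction. For the other, delete all boxes with no path to an output, and repeatedly merge copies of a deterministic box which read the same wires. By induction on terms, distinct wires now have distinct terms. The boxes therefore correspond to the non-input subterms of the output terms, and these determine the diagram. ∎

**Lemma 3 (Cutting).** *Let $\mathcal A$ be a set of boxes in a diagram $\Delta$. Suppose that no noisy box has both a path to $\mathcal A$ and a path to an output which avoids $\mathcal A$. Take two copies of $\Delta$ on the same inputs. In the second, replace each wire produced by $\mathcal A$ with the corresponding wire of the first, and keep only the outputs of the second. The result equals $\Delta$ in $\mathbf S_N$.*

*Proof.* Forgetting which copy a label belongs to turns the new output terms into the old ones. A label from the first copy occurs only if its box has a path to $\mathcal A$. A label from the second occurs only if its box has a path to an output avoiding $\mathcal A$. So forgetting is injective on the labels which occur, and Lemma 2 applies. ∎

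## 3 Models, queries and abstraction

Fix open DAGs $G_L$ and $G_H$, and a structure type $N$ on $G_L$. Let $V$ be the set of vertices of $G_H$, let $U\subseteq V$ be the non-inputs, and put $n=|U|$.

A *partition* $\pi$ assigns disjoint non-empty *clusters* $\pi(X)$ of low-level vertices to the $X\in V$. The clusters of the high-level inputs must together consist of exactly the low-level inputs. Vertices in no cluster are *hidden*. We fix $\pi$ and extend it to sets by taking unions.

Let $\mathbb L$ be a model of $G_L$ of type $N$, and $\mathbb H$ any model of $G_H$. An *alignment* is a family of deterministic morphisms $\tau_X\colon\pi(X)\to X$ whose tensor products, all written $\tau$, are epic. For morphisms $f$ between lists of clusters and $g$ between the corresponding lists of variables, write
$$f\rightsquigarrow g\quad\text{when}\quad \tau\circ f=g\circ\tau ,$$
and say that $f$ *descends* to $g$. This relation is preserved by $\circ$ and $\otimes$. Copying, discarding and swapping clusters descend to the same operations on variables. Since $\tau$ is epic, each $f$ descends to at most one $g$.

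A *query* is a pair $(S,O)$ of disjoint subsets of $U$. Its high-level diagram is obtained by deleting the mechanisms of $S$, treating $S$ as further inputs, and returning $O$. Its low-level diagram is obtained in the same way from $\pi(S)$ and $\pi(O)$. Following [LT26], we take all of $U$ and $\pi(U)$ to be available as outputs.

**Definition 4 (Constructive abstraction)** [BH19, LT26]. A query is *consistent* if its low-level channel descends to its high-level channel. The pair $(\pi,\tau)$ is a *constructive abstraction* if every query is consistent.

Allowing $O$ to contain inputs or members of $S$ would change nothing, since such outputs are copies of input wires.

**Queries as updates.** Let $\Lambda=\bigotimes_{X\in V}\pi(X)$. For $D\subseteq U$, let $G[D]$ be the subgraph of $G_L$ induced on $\pi(D)$ and the hidden vertices. Define
$$\lambda_D\colon\Lambda\to\Lambda$$
to discard the clusters of $D$ and recompute them from the other clusters, which it passes on unchanged. It has one box for each vertex of $G[D]$. Let $\eta_D$ be the analogous high-level update, and let $\mathrm{pr}_O$ denote projection to $\pi(O)$ or $O$. We often write $X$ for $\{X\}$ and omit $\circ$.

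The projection $\Lambda\to\pi(V\setminus D)$ has a section, obtained by running the model. Hence $(U\setminus D,O)$ is consistent iff $\mathrm{pr}_O\lambda_D\rightsquigarrow\mathrm{pr}_O\eta_D$. Likewise, constructive abstraction says that $\lambda_D\rightsquigarrow\eta_D$ for all $D$.

For $f\colon\Lambda\to\pi(A)$, let $[f]\colon\Lambda\to\Lambda$ apply $f$ to a copy of its input and overwrite the clusters of $A$ with the result. We use the same notation at the high level, so that $f\rightsquigarrow g$ implies $[f]\rightsquigarrow[g]$. For $A\subseteq D$, the update of $D\setminus A$ discards the old values of $D\setminus A$. Therefore
$$\lambda_{D\setminus A}\lambda_D=\lambda_{D\setminus A}[\mathrm{pr}_A\lambda_D],\qquad \eta_{D\setminus A}\eta_D=\eta_{D\setminus A}[\mathrm{pr}_A\eta_D].\tag{1}$$

## 4 Knots

For $A\subseteq D\subseteq U$, let $\mathrm{An}_D(A)$ be the set of vertices with a path in $G[D]$ to $\pi(A)$. The *noise* of $X\in U$ is
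$$N(X):=N\cap\mathrm{An}_X(X).$$
Different variables can share hidden noise. We will often use the following immediate fact.

(†) If a path starts at $z\in N$ and the first cluster it meets is $\pi(W)$, then $z\in N(W)$.

**Definition 5 (Links and loops).** For $X,Y\in U$, a *link from $X$ to $Y$* is a path in $G_L$ from $N(X)$ to $\pi(Y)$. It is a link *in $D$* if $X,Y\in D$ and the path lies in $G[D]$.

A *loop* is a cyclic sequence of $k\ge1$ links, from $X_1$ to $X_2$, and so on, and finally from $X_k$ to $X_1$. Repetitions are allowed. Its *stations* are the $X_i$. Its *support* is the set of all variables whose clusters its paths meet.

**Definition 6 (Knot).** A *knot* is a subset $C\subseteq U$ which is a singleton or the support of a loop.

- Its *core* is $C$ itself if $C$ is a singleton. Otherwise it is the set of all stations of loops with support $C$.
- Its *boundary* $\partial C$ is the set of $Y\in U\setminus C$ such that $\pi(Y)$ contains a parent of a vertex in $\mathrm{An}_C(\mathrm{core}\,C)$.
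- Its *knot query* is $(U\setminus C,\mathrm{core}\,C)$. Consistency of this query is its *knot equation*.

These notions depend only on $G_L$, $\pi$ and $N$. Call $A\subseteq D$ *closed in $D$* if there is no link in $D$ from a member of $D\setminus A$ to a member of $A$.

**Lemma 7.** *Every knot $C$ with $|C|\ge2$ is the support of a loop whose set of stations is closed in $C$. For any such loop, the set of stations is $\mathrm{core}\,C$.*

*Proof.* Choose a loop with support $C$ whose set $A$ of stations is maximal. Suppose there is a link in $C$ from $W\notin A$ to $X\in A$. Some link of the loop, say from $X_i$, meets $\pi(W)$, and an initial segment of it is a link from $X_i$ to $W$. Starting at $X_i$, go once round the loop, then to $W$, then to $X$, and then along the loop back to $X_i$. This loop has support $C$ and more stations, a contradiction.

Now let $A$ be the station set of any loop with support $C$, and suppose it is closed in $C$. Any other loop with support $C$ meets $\pi(A)$. So one of its stations has a link in $C$ to $A$, and hence lies in $A$. Going backwards round that loop, all its stations lie in $A$. ∎

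**Examples 8.**

1. If $N=\emptyset$ there are no links. All knots are then singletons, for every partition.
2. Consider a fork $x\leftarrow z\to y$ with $\pi(X)=\{x\}$, $\pi(Y)=\{y\}$ and $z$ hidden. Then $\{X,Y\}$ is a knot iff $z$ is noisy.
3. For the chain in the introduction, with $N=\{x\}$, the set $\{X,W\}$ is a knot with core $\{X\}$. To detect the failure one must leave $W$ free, but need not observe it.

**Lemma 9.** *If $\partial\{X\}\subseteq\mathrm{Pa}(X)$ for all $X\in U$ and the sets $N(X)$ are pairwise disjoint, then all knots are singletons.*

*Proof.* By (†) and disjointness, the first cluster met by a link from $X$ is $\pi(X)$. If the link passes from $\pi(W)$ to a different cluster $\pi(W')$ with only hidden vertices in between, then $W\in\partial\{W'\}\subseteq\mathrm{Pa}(W')$. A loop meeting two clusters would thus give a cycle in $G_H$. ∎

## 5 Component-level abstraction

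In [LT26, Section 6], a model comes with a free *structure category*, in which each query is represented by a diagram that computes it. A *component-level abstraction* consists of a functor from high-level to low-level structure, together with an epic natural transformation $\tau$. The functor must send the diagram of each high-level query to the diagram of the corresponding low-level query. We obtain one for every partition by choosing the high-level components as follows.

**Definition 10 (Knot signature).** Let $\mathbf K$ be the free Markov category with objects generated by $V$ and with generating morphisms
$$k_C\colon V\setminus C\to\mathrm{core}\,C\quad(C\text{ a knot}),\qquad \mathsf{io}\colon V\setminus U\to U.$$
These stand for the knot queries and the input-output query $(\emptyset,U)$. Evaluating those queries in $\mathbb H$ defines a functor $[\![-]\!]_{\mathbb H}\colon\mathbf K\to\mathbf C$. Taking their low-level diagrams defines a functor $\pi^K\colon\mathbf K\to\mathbf S_N$.

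**Proposition 11.** *For every query $Q$ there is a diagram $w_Q$ in $\mathbf K$, independent of the models, such that $\pi^K(w_Q)$ is the low-level diagram of $Q$.*

*Proof.* Appendix A.1. ∎

We can now state the characterisation.

**Theorem 12.** *For any partition $\pi$, structure type $N$ and alignment $\tau$, in any Markov category, the following are equivalent.*

1. *$(\pi,\tau)$ is a constructive abstraction.*
2. *Every knot equation holds.*
3. *$\tau$ is a natural transformation $[\![-]\!]_{\mathbb L}\circ\pi^K\Rightarrow[\![-]\!]_{\mathbb H}$.*
4. *The diagrams $w_Q$ compute the queries of $\mathbb H$, and with respect to them $(\pi,\pi^K,\tau)$ is a component-level abstraction.*

*Proof.* Appendix A.1. ∎

### 5.1 The mechanism-level case

Following [LT26], call $(\pi,\tau)$ *mechanism-level* if it is component-level with respect to the free Markov category on the mechanisms of $G_H$, with the usual query diagrams. We allow the target to be any $\mathbf S_N$.

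Call $\pi$ *simple* if, for each $X\in U$, every parent of a vertex of $\mathrm{An}_X(X)$ lies in $\mathrm{An}_X(X)\cup\pi(\mathrm{Pa}\,X)$. This restates the condition in [LT26] that every path from another cluster to $\pi(X)$ meets $\pi(\mathrm{Pa}\,X)$. When it holds, the boxes of $\mathrm{An}_X(X)$ form a diagram $b_X\colon\pi(\mathrm{Pa}\,X)\to\pi(X)$.

**Proposition 13.** *Suppose every low-level input has a state. The following are equivalent.*

1. *$(\pi,\tau)$ is mechanism-level.*
2. *$\pi$ is simple, the $N(X)$ are pairwise disjoint, and $(\pi,\tau)$ is a constructive abstraction.*
3. *$\pi$ is simple, the $N(X)$ are pairwise disjoint, and $b_X\rightsquigarrow c_X$ for all $X\in U$.*

*Proof.* Appendix A.2. ∎

When all non-inputs are noisy this is the Markov clause of [LT26, Theorem 51]. When $N=\emptyset$ it is the Cartesian clause, since a Markov functor into $\mathbf S_\emptyset$ factors through the free Cartesian category. The remaining clause of that theorem, for cd-categories, imposes the Markov conditions and one more. By Lemma 9, a partition which is well-behaved in any of the three senses has only singleton knots.

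### 5.2 Approximate abstraction

In $\mathbf{FStoch}$, let $d(f,g)$ be the largest total variation distance between $f$ and $g$ on a common input. The *error* of a query with channels $f$ and $g$ is $d(\tau f,g\tau)$. From now on, $M$ denotes the largest number of vertices on a path in $G_L$.

**Corollary 14.** *If every knot query has error at most $\varepsilon$, then every query has error at most $\tfrac32\,n(n+1)(M+2)\,\varepsilon$.*

*Proof.* Appendix A.2. ∎

## 6 Complete families of queries

Could some other family of queries do with less than Theorem 12 requires? We answer this for each fixed choice of $G_L$, $G_H$, $\pi$ and $N$.

**Definition 15 (Completeness and isolation).** A family of queries is *complete* in $\mathbf C$ if, for all $\mathbb L$ of type $N$, all $\mathbb H$ and all alignments $\tau$, consistency of its members implies constructive abstraction. A query $(S,O)$ *isolates* a knot $C$ if
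$$C\cap S=\emptyset,\qquad\partial C\subseteq S,\qquad\mathrm{core}\,C\subseteq O.$$

Call $G_H$ *tight* if $\mathrm{Pa}(X)\cap U\subseteq\partial\{X\}$ for all $X\in U$. For finite models this is no restriction. The knot equation for $\{X\}$ and surjectivity of $\tau$ force $c_X$ to ignore every non-input parent outside $\partial\{X\}$. So by inspecting $\mathbb H$ alone, one can either delete such edges or reject the abstraction.

**Theorem 16.** *Suppose $G_H$ is tight. For a family $\mathcal T$ of queries, the following are equivalent.*

1. *$\mathcal T$ is complete in every Markov category.*
2. *$\mathcal T$ is complete in $\mathbf{FStoch}$.*
3. *Every knot is isolated by some member of $\mathcal T$.*

*For arbitrary $G_H$ one still has $(1)\Rightarrow(2)\Rightarrow(3)$. Moreover $(3)\Rightarrow(1)$ holds provided each $\{X\}$ is isolated by some $(S,O)\in\mathcal T$ with $\mathrm{Pa}(X)\cap U\subseteq S$.*

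Necessity comes from the following more precise statement.

**Proposition 17.** *For every knot $C$ there are models $\mathbb L$ of type $N$ and $\mathbb H$ in $\mathbf{FStoch}$, and an alignment, for which the inconsistent queries are exactly those isolating $C$. If all non-inputs are noisy, the mechanisms of $\mathbb L$ can be chosen strictly positive.*

*Proofs.* Appendix A.3. ∎

In particular, we can say exactly when an abstraction can be verified one variable at a time.

**Corollary 18.** *For arbitrary $G_H$, the following hold in $\mathbf{FStoch}$.*

1. *The $n$ queries $(U\setminus X,X)$ form a complete family iff all knots are singletons.*
2. *The $n$ queries $(\mathrm{Pa}(X)\cap U,X)$ form a complete family iff $\partial\{X\}\subseteq\mathrm{Pa}(X)$ for all $X$ and the $N(X)$ are pairwise disjoint.*

*Proof.* We apply Theorem 16. The query $(U\setminus X,X)$ isolates $\{X\}$ and no other knot, which gives (1).

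In (2), sufficiency follows from Lemma 9. For necessity, only the query with output $X$ can isolate $\{X\}$, so $\partial\{X\}\subseteq\mathrm{Pa}(X)$. Now suppose $z\in N(X)\cap N(Y)$ with $X\neq Y$. A path from $z$ to $\pi(Y)$ in $G[Y]$ and one from $z$ to $\pi(X)$ in $G[X]$ form a loop. So $\{X,Y\}$ is a knot equal to its core, and no query with a single output isolates it. ∎

For models without inputs, the conditions in (2) are those of Proposition 13. The conditions which [LT26] obtains from equality of formal diagrams are then also forced by the semantics.

**Example 19.** Let $n\ge2$, and let $G_L$ have vertices $a_1,\dots,a_n,b_1,\dots,b_n$, no inputs, and edges $a_i\to b_j$ for $i\ne j$. Put $\pi(X_i)=\{a_i,b_i\}$. This partition is not simple for any $G_H$.

If only the $b_i$ are noisy, every link has length zero. All knots are singletons, and $n$ queries suffice.

If the $a_i$ are noisy, every non-empty $C\subseteq U$ is a knot with core $C$ and boundary $U\setminus C$. Only $(U\setminus C,C)$ isolates it. A complete family must therefore contain all $2^n-1$ of these queries.

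## 7 Discussion

**Mechanisms and knots.** Lorenz and Tull observe that mechanism-level abstractions can be defined without quantifying over all interventions, and ask how many abstractions of interest are of that kind. Theorem 12 and Corollary 18 locate the limit of such definitions. One equation per variable suffices exactly when every knot is a singleton. This includes all deterministic networks, however their variables are clustered.

**Limitations.** Theorem 16 concerns verification over all models of a given graph and type, and a narrower class of models may need fewer queries. One query can isolate several knots, so finding a smallest complete family is a covering problem, whose complexity we have not studied. We do not claim that the factor in Corollary 14 is sharp.

**Other queries.** Lemma 2 applies equally to the diagrams of interchange and counterfactual queries. It would be interesting to find the analogue of knots for these.

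## References

[ABDK18] J. Acharya, A. Bhattacharyya, C. Daskalakis and S. Kandasamy. Learning and testing causal models with interventions. NeurIPS, 2018. arXiv:1805.09697.

[BH19] S. Beckers and J. Y. Halpern. Abstracting causal models. AAAI, 2019.

[CG99] A. Corradini and F. Gadducci. An algebraic presentation of term graphs, via gs-monoidal categories. *Applied Categorical Structures* 7, 1999.

[ED25] M. Englberger and D. S. Dhami. Causal abstractions, categorically unified. arXiv:2510.05033, 2025.

[FL23] T. Fritz and W. Liang. Free gs-monoidal categories and free Markov categories. *Applied Categorical Structures* 31, 2023.

[FM17] P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

[Fri20] T. Fritz. A synthetic approach to Markov kernels, conditional independence and theorems on sufficient statistics. *Advances in Mathematics* 370, 2020.

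[FZ26] S. Fan and J. Zhang. Characterizing constructive causal abstraction via intervention composition. arXiv:2612.29649, 2026.

[LT26] R. Lorenz and S. Tull. Causal and compositional abstraction. arXiv:2602.16612, 2026.

[RW21] E. F. Rischel and S. Weichwald. Compositional abstraction error and a category of causal models. UAI, 2021.

[SP06] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. AAAI, 2006.

[SZ24] W. Schooltink and F. M. Zennaro. Aligning graphical and functional causal abstractions. arXiv:2412.17080, 2024.

[TP02] J. Tian and J. Pearl. A general identification condition for causal effects. AAAI, 2002.

[Y+25] C. Yvernes et al. Relaxing partition admissibility in Cluster-DAGs: a causal calculus with arbitrary variable clustering. arXiv:2511.01396, 2025.

[ZTD23] F. M. Zennaro, P. Turrini and T. Damoulas. Quantifying consistency and information loss for causal abstraction learning. IJCAI, 2023. arXiv:2305.04357.

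## A Proofs

### A.1 The characterisation

Fix a topological order of $G_H$. For $D=\{X_1<\dots<X_m\}\subseteq U$, define the *sweep*
$$s_D:=\lambda_{X_m}\cdots\lambda_{X_1},$$
whose factors we call *steps*, and put $\sigma_D:=(s_D)^M$. At the high level every variable is updated after its parents, so
$$\eta_{X_m}\cdots\eta_{X_1}=\eta_D=\eta_D\eta_D.\tag{2}$$
At the low level, $s_D$ generally differs from $\lambda_D$.

Call a vertex $v$ of $G[D]$ *quiet* if there is no path in $G[D]$ from a noisy vertex to $v$. Its term $t_v$ in $\lambda_D$ then has no labels.

**Lemma 20.** *After $\sigma_D$, and after any further sequence of steps $\lambda_X$ with $X\in D$, the current wire of each quiet $v\in\pi(D)$ has term $t_v$.*

*Proof.* Let the depth of $v$ be the largest number of vertices on a path in $G[D]$ ending at $v$. We show by induction on $j\le M$ that, for quiet $v$ of depth $j$, every box $c_v$ in the $j$th sweep or later produces $t_v$.

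A parent of $v$ outside $G[D]$ is read from an unchanged input wire. A parent $u$ in $G[D]$ is quiet and has depth at most $j-1$. Its wire comes either from the same step or from the latest step at its cluster. In both cases it was produced in sweep $j-1$ or later, so it has term $t_u$. ∎

For $A\subseteq D$, define the *double sweep* $s_{D,A}\colon\Lambda\to\Lambda$ as follows. First run $s_D$. Then run it again from the original input, but replace each step $X\in A$ by overwriting $\pi(X)$ with its value from the first run. Return the result of the second run.

**Lemma 21.** *Let $D\subseteq U$. If $N(X)=\emptyset$ for all $X\in D$, then $\lambda_D=\sigma_D$ in $\mathbf S_N$. Otherwise there is a knot $C\subseteq D$, with core $A$, such that in $\mathbf S_N$:*

- (a) $\lambda_D=\lambda_{D\setminus A}\,\lambda_D$;
- (b) $\mathrm{pr}_A\,\lambda_D=\mathrm{pr}_A\,\lambda_C\,\sigma_D$;
- (c) $\mathrm{pr}_A\,s_D\,\sigma_D=\mathrm{pr}_A\,s_C\,\sigma_D$;
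- (d) $s_D=s_{D,A}$.

*Proof.* In the first case every vertex of $\pi(D)$ is quiet by (†), so Lemmas 2 and 20 apply.

Otherwise, consider the directed graph on $\{X\in D:N(X)\ne\emptyset\}$ whose edges are the links in $D$. Every vertex has a link to itself. Let $A$ be a strongly connected component with no incoming edge. Variables without noise are the source of no link, so $A$ is closed in $D$.

Choose a loop whose links are precisely the finitely many links in $D$ between members of $A$, repeated as necessary. Let $C\subseteq D$ be its support. Since $A$ is also closed in $C$, the knot $C$ has core $A$. This is Lemma 7 when $|C|\ge2$, and is immediate when $|C|=1$.

Put $T=\mathrm{An}_D(A)$. Every parent of a vertex of $T$ lies in $T$ or in $\pi(V\setminus D)$. We claim that
$$\text{every vertex of }T\cap\pi(D\setminus C)\text{ is quiet.}\tag{3}$$
If such a vertex $v$ were not quiet, there would be a path in $G[D]$ from a noisy vertex through $v$ to $\pi(A)$. By (†) this is a link in $D$ from some $W$ to a member of $A$. As $A$ is closed, $W\in A$. The link thus belongs to our loop, so $v\in\pi(C)$, a contradiction.

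(a) Apply Lemma 3 to $\lambda_D$, with $\mathcal A$ the boxes of $\pi(A)$. The resulting diagram is $\lambda_{D\setminus A}\lambda_D$. To check the hypothesis, suppose a noisy box $c_z$ has a path to an output avoiding $\mathcal A$. By (†), $z\in N(W)$ for some $W\in D\setminus A$. A path from this box to $\mathcal A$ would be a link in $D$ from $W$ to a member of $A$, which is impossible.

(b) Label the noisy boxes of $\lambda_D$ and of $\lambda_C$ by their vertices, using other labels in $\sigma_D$. Each parent of a vertex in $T\cap G[C]$ lies in one of
$$T\cap G[C],\qquad \pi(V\setminus D),\qquad T\cap\pi(D\setminus C).$$
In the second case it is the same input wire in $\lambda_D$ and in $\lambda_C\sigma_D$. In the third case it has the same term in both, by (3) and Lemma 20. By induction along $G_L$, every vertex of $T\cap G[C]$ has the same term in $\lambda_D$ as in the final factor of $\lambda_C\sigma_D$. This set contains $\pi(A)$.

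(c) Label the two copies of $\sigma_D$ alike, and label each noisy box of the final sweeps by its step and its vertex. Go through $X\in D$ in order, with the right-hand side skipping those outside $C$. We claim that the current wires of $T\cap\pi(D)$ always have the same terms on both sides.

This is true at the start. At a step $X\in C$, the boxes of $T$ read only wires of $T$ and of $\pi(V\setminus D)$, so they produce the same terms. A step $X\in D\setminus C$ leaves the terms of $T\cap\pi(X)$ unchanged, by (3) and Lemma 20. The claim follows, and $\pi(A)\subseteq T$.

(d) Apply Lemma 3 to $s_D$, with $\mathcal A$ the boxes of $\pi(A)$. The resulting diagram is $s_{D,A}$. Suppose a noisy box $c_z$ in step $W$ has a path to an output avoiding $\mathcal A$. The path can leave that step only through a box of $\pi(W)$. Hence $W\notin A$ and $z\in N(W)$. A path in the diagram from this box to $\mathcal A$ would trace a path in $G[D]$ from $z$ to $\pi(A)$. That would again be a link in $D$ from $W$ to a member of $A$. ∎

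*Proof of Proposition 11.* Each $\lambda_X=[\mathrm{pr}_X\lambda_X]$, and each $\mathrm{pr}_A\lambda_C$ for a knot $C$ with core $A$, is the image of a generator combined with copy, discard and swap maps. By Lemma 21 and (1), either $\lambda_D=\sigma_D$ or
$$\lambda_D=\lambda_{D\setminus A}\,[\mathrm{pr}_A\lambda_C\sigma_D]$$
with $A\neq\emptyset$. By induction on $|D|$, we have $\lambda_D=\pi^K(w_D)$ for some diagram $w_D$.

For $Q=(U\setminus D,O)$, form $w_Q$ by feeding the $D$-inputs of $w_D$ from the box $\mathsf{io}$ and keeping the outputs $O$. Since $\lambda_D$ discards those inputs, $\pi^K(w_Q)$ is the low-level diagram of $Q$. ∎

*Proof of Theorem 12.* $(1)\Rightarrow(3)$: Naturality need only be checked on generators, and these are queries.

$(3)\Rightarrow(2)$: Naturality at $k_C$ is the knot equation for $C$.

$(2)\Rightarrow(1)$: The singleton equations give $\lambda_X\rightsquigarrow\eta_X$ for all $X\in U$. By equation (2), both $s_D$ and $\sigma_D$ descend to $\eta_D$, for every $D$.

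We prove $\lambda_D\rightsquigarrow\eta_D$ by induction on $|D|$. In the first case of Lemma 21, which includes $D=\emptyset$, we have $\lambda_D=\sigma_D$ and are done. Otherwise take $C$ and $A$ from that lemma.

The double sweep is built from steps $\lambda_X$ by copying, discarding and swapping clusters. So it descends to the same diagram built from the $\eta_X$. In its second run, each $W\in D\setminus A$ is updated after its parents, and those parents which lie in $A$ carry their values from the first run. That diagram is therefore $\eta_{D\setminus A}\eta_D$. Applying uniqueness of descent to (d) and to (c), and using $\eta_D\eta_D=\eta_D$, we obtain
$$\eta_D=\eta_{D\setminus A}\,\eta_D,\qquad \mathrm{pr}_A\,\eta_D=\mathrm{pr}_A\,\eta_C\,\eta_D.\tag{4}$$
Now (b), the knot equation for $C$ and equation (4) give
$$\mathrm{pr}_A\lambda_D=\mathrm{pr}_A\lambda_C\,\sigma_D\ \rightsquigarrow\ \mathrm{pr}_A\eta_C\,\eta_D=\mathrm{pr}_A\eta_D.$$
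Finally (a), equations (1) and (4), and the induction hypothesis give
$$\lambda_D=\lambda_{D\setminus A}[\mathrm{pr}_A\lambda_D]\ \rightsquigarrow\ \eta_{D\setminus A}[\mathrm{pr}_A\eta_D]=\eta_{D\setminus A}\,\eta_D=\eta_D.$$

$(4)\Rightarrow(3)$ holds by definition. Conversely, assume statements (1) and (3), which we now know to be equivalent. By Proposition 11, $\pi^K$ sends $w_Q$ to the low-level diagram of $Q$. Its channel descends to $[\![w_Q]\!]_{\mathbb H}$ by naturality, and to the high-level channel of $Q$ by consistency. These two are therefore equal, which proves statement (4). ∎

### A.2 Mechanism-level and approximate abstraction

*Proof of Proposition 13.* $(1)\Rightarrow(2)$: Let $\pi^S$ be the functor. Naturality at the query diagrams gives constructive abstraction.

The high-level diagram of $(U\setminus X,X)$ is $c_X$ with the other inputs discarded. Its low-level diagram is thus $\pi^S(c_X)$ with the other clusters discarded. By Lemma 2, its output terms mention only inputs in $\pi(\mathrm{Pa}\,X)$, so $\pi$ is simple.

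The same equality shows that $c_z$ occurs in the output terms of $\pi^S(c_X)$ for every $z\in N(X)$. Suppose $z\in N(X)\cap N(Y)$ with $X\ne Y$. Then the image of the query $(U\setminus\{X,Y\},\{X,Y\})$ has output terms containing $c_z$ with two different labels. Its low-level diagram has only one box $c_z$, contradicting Lemma 2.

$(2)\Rightarrow(3)$: The knot equation for $\{X\}$ is $b_X\rightsquigarrow c_X$ with further clusters discarded on both sides. Running the model on states of its inputs gives a state of every cluster, and inserting these removes the discards.

$(3)\Rightarrow(1)$: Define $\pi^S(c_X)=b_X$, so that $\tau$ is natural. It remains to show $\pi^S(\eta_D)=\lambda_D$, where $\eta_D$ is read as a diagram. By disjointness, each noisy vertex occurs at most once in $\pi^S(\eta_D)$, so we may label noisy boxes by their vertices in both diagrams. Induction along $G_L$ then shows that every box $c_v$ in $\pi^S(\eta_D)$ produces the term of $v$ in $\lambda_D$. Lemma 2 finishes the proof. ∎

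*Proof of Corollary 14.* We track errors through the proof of Theorem 12, in the manner of [RW21]. Errors add under $\circ$ and $\otimes$, and copy, discard and swap maps have none. If $f$ descends to $g$ and to $g'$ with errors $\delta$ and $\delta'$, then $d(g,g')\le\delta+\delta'$ because $\tau$ is surjective.

Let $m=|D|$. Then $\sigma_D$ descends with error at most $mM\varepsilon$, which covers the first case of Lemma 21. In the second case, the two equations (4) hold to within $3m\varepsilon$ and $2m(M+1)\varepsilon$ respectively. The descent of $\mathrm{pr}_A\lambda_C\sigma_D$ has error at most $(mM+1)\varepsilon$. So the error for $D$ exceeds that for $D\setminus A$ by at most
$$(3mM+5m+1)\,\varepsilon\le3m(M+2)\,\varepsilon.$$
Summing over $m=1,\dots,n$ gives the bound, and discarding outputs does not increase it. ∎

### A.3 Complete families

*Proof of Theorem 16.* The implication $(1)\Rightarrow(2)$ is trivial, and $(2)\Rightarrow(3)$ follows from Proposition 17.

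For $(3)\Rightarrow(1)$, suppose all members of $\mathcal T$ are consistent. Let $(S,O)\in\mathcal T$ isolate a knot $C$ with core $A$. Put $E=U\setminus S\supseteq C$ and $T=\mathrm{An}_C(A)$. Every parent of a vertex in $T$ lies in $T$, in $\pi(\partial C)$, or among the inputs. None of these sets meets $\pi(E\setminus C)$. So the boxes of $T$ never read a wire of $\pi(E\setminus C)$, and
$$\mathrm{pr}_A\lambda_E=\mathrm{pr}_A\lambda_C,\qquad\mathrm{pr}_As_E=\mathrm{pr}_As_C.\tag{5}$$
Since $A\subseteq O$, consistency of $(S,O)$ now gives $\mathrm{pr}_A\lambda_C\rightsquigarrow\mathrm{pr}_A\eta_E$. By Theorem 12 it suffices to show that $\mathrm{pr}_A\eta_E=\mathrm{pr}_A\eta_C$.

First let $C=\{X\}$. By tightness, or by the alternative hypothesis, we may choose the query so that $\mathrm{Pa}(X)\cap U\subseteq S$. Both sides are then $c_X$ with the other inputs discarded. Hence all singleton equations hold, and so $s_D\rightsquigarrow\eta_D$ for all $D$. For a general knot, the required equality now follows from the second equation in (5) by uniqueness of descent. ∎

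*Proof of Proposition 17.* Let $A=\mathrm{core}\,C$. We specify an indexed family of paths in $G_L$, called *routes*. The value of a low-level vertex consists of one bit for each route through it. Each mechanism copies the bit of a route from the preceding vertex on that route. It thus remains to say how each route starts. We write $\bar p$ for the bit of a route $p$ at its last vertex. High-level variables outside $A$ are one-point sets, and all sums are mod 2.

For each $Y\in\partial C$, choose a route $t_Y$ which starts in $\pi(Y)$, continues in $G[C]$ and ends in $\pi(A)$. Its first bit is the constant $0$. For $X\in A$, let $g_X$ be the product of the bits $\bar t_Y$ over those routes $t_Y$ which end in $\pi(X)$, with empty product $1$. Under any intervention, each $g_X$ is a constant. Moreover, if $C\cap S=\emptyset$, then
$$\text{some values of }\pi(S)\text{ make all }g_X=1\quad\Longleftrightarrow\quad\partial C\subseteq S.\tag{6}$$

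*Case $C=\{X\}$.* Give one vertex of $\pi(X)$ an extra bit $e$, which its mechanism sets to $1$. Let $\tau_X=e\,g_X$, which is surjective, and let the high-level mechanism of $X$ be the constant $0$. A query is inconsistent iff $X\in O$ and $g_X=1$ can be arranged. By (6), this says that it isolates $C$.

*Case $|C|\ge2$.* By Lemma 7 there is a loop with support $C$ and station set $A$. Let its links be $p_i$, from $z_i\in N(X_i)$ to $\pi(X_{i+1})$, with indices mod $k$. Choose also a path $q_i$ in $G[X_i]$ from $z_i$ to $\pi(X_i)$. Add all the $p_i$ and $q_i$ as routes.

Let $p_i$ and $q_i$ start with the same fair bit $r_i$, drawn at $z_i$ independently for each $i$. Only noisy vertices use randomness, so $\mathbb L$ has type $N$. For $X\in A$ put
$$\tau_X=\sum_{i\,:\,X_i=X}\bar q_i\ +\ g_X\sum_{i\,:\,X_{i+1}=X}\bar p_i .$$
This is surjective, because the first sum is a non-empty sum of coordinates which occur nowhere else in it. In $\mathbb H$, let each $X\in A$ be a fair coin which ignores its parents.

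Fix a query $(S,O)$ and values for $\pi(S)$. Consistency at these values means that $(\tau_X)_{X\in A\cap O}$ is uniform. This holds iff $\sum_{X\in B}\tau_X$ is unbiased for every non-empty $B\subseteq A\cap O$.

If $X_i\notin S$ then $\bar q_i=r_i$. If $p_i$ avoids $\pi(S)$ then $\bar p_i=r_i$, and otherwise $\bar p_i$ is constant. Let $\gamma_i=1$ if $p_i$ avoids $\pi(S)$ and $g_{X_{i+1}}=1$, and let $\gamma_i=0$ otherwise. The sum over $B$ is an affine function of the $r_i$, in which $r_i$ has coefficient
$$\mathbf 1_B(X_i)+\gamma_i\,\mathbf 1_B(X_{i+1}).$$
The sum is biased iff all these coefficients vanish. In that case $X_i\in B$ forces $\gamma_i=1$ and $X_{i+1}\in B$. Going round the loop, we see that the coefficients all vanish iff $B=A$ and every $\gamma_i=1$.

The query is therefore inconsistent iff $A\subseteq O$, all the $p_i$ avoid $\pi(S)$, and all $g_X=1$ can be arranged. The second condition says that $C\cap S=\emptyset$. By (6), the three together say that the query isolates $C$.

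*Strict positivity.* Suppose all non-inputs are noisy. A singleton is then also the support of a loop, namely a link of length zero, so the second construction applies to every knot. Modify it in three ways.

1. Start each $t_Y$ with its own independent fair bit.
2. Let $\tau_X$ be the sum of the last bits of all routes ending in $\pi(X)$.
3. Let each mechanism flip each of its output bits independently with probability $1/4$.

All mechanisms are now strictly positive. The sum over $B$ is an affine function of the fair bits and the flips. A sum of independent flips is biased, so the sum over $B$ is biased iff no fair bit occurs in it. By the same computation as before, the $r_i$ all cancel iff $B=A$ and $C\cap S=\emptyset$. In that case the fair bit of $t_Y$ is absent iff $Y\in S$. So the inconsistent queries are again exactly those which isolate $C$. ∎
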